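# Loopless Acceleration over Failing Links: A Sharp Threshold for Snap-Shot Gradient Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated snap-shot method `ASS_DSGT` of Ye and Chang (2022) depends on the spectral gap $\theta$ only through $\sqrt\theta$, but it was proposed for static networks. Its augmented mixing matrix differs in one block from the loopless Chebyshev matrix to which it is attributed. We show that this block decides what happens when each link fails with probability $q$ in each round. With the Chebyshev matrix, any fixed $q>0$ destroys acceleration on bounded-degree graphs, under every tuning. With the matrix of `ASS_DSGT`, acceleration survives on every graph for all $q<2/3$, and this constant is sharp. On $D$-regular edge-transitive graphs the exact threshold is $q_c=D/(D+1)$: the best mean-square relaxation time is $\Theta(\theta^{-1/2})$ below $q_c$ and $\Theta(\theta^{-1})$ above it. At $q_c$ new exponents appear, namely $3/5$ on rings and $2/3$ on higher-dimensional tori, with a logarithmic correction in dimension two. Below the threshold, `ASS_DSGT` keeps its static complexity up to logarithms, and a variant with averaged snapshots has transient time $\tilde{\mathcal O}(m^{1/3}/\sqrt\theta)$ on $m$ agents.

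## 1 Introduction

We study $m$ agents that exchange messages along the edges of a graph in order to minimize

$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\mathbb E\, f_i(x,\xi^{(i)}).\tag{1}$$

Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and only agent $i$ can sample its gradient. A method is *single-loop* if an iteration uses one sample per agent and one round of communication.

Gradient tracking removes the effect of data heterogeneity from such methods (Pu and Nedić, 2021; Koloskova et al., 2021). Ye and Chang (2022) combined it with the snapshots of Song et al. (2021). Their method `SS_DSGT` allows random networks, and the network enters its complexity through the term $\sqrt L\bar\sigma/(\mu\theta\sqrt\varepsilon)$. Their method `ASS_DSGT` replaces $\theta$ by $\sqrt\theta$, but they restrict it to static networks because they regard loopless acceleration as limited to that case. Huang et al. (2024) later reduced the single-loop transient time, the time needed to reach linear speedup, to $\mathcal O(\sqrt{m/\theta})$. Their network is also static.

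These papers use two different augmented matrices:

$$\widetilde W^{\rm C}=\begin{bmatrix}(1+\gamma)W&-\gamma I\\ I&0\end{bmatrix},\qquad \widetilde W^{\rm N}=\begin{bmatrix}(1+\gamma)W&-\gamma W\\ I&0\end{bmatrix}.\tag{2}$$

Song et al. and Huang et al. use the Chebyshev (heavy-ball) matrix $\widetilde W^{\rm C}$. Ye and Chang cite the same construction but write $\widetilde W^{\rm N}$, which is of Nesterov type. On a static network both mix in order $\theta^{-1/2}$ rounds, so the change is easy to overlook. It leads to our question: *does `ASS_DSGT`, as written, need a static network, and if not, how often may its links fail?*

We find a phase transition. Take the torus $\mathbb Z_n^k$, where $\theta\asymp n^{-2}$, and let links fail independently with a fixed probability $q$. Put $q_c=2k/(2k+1)$. After optimizing both the momentum and the common link weight, the mean-square relaxation time has the following exact order.

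| | $0<q<q_c$ | $q=q_c$ | $q_c<q<1$ |
|---|---|---|---|
| $\widetilde W^{\rm C}$, any $k$ | $n^2$ | $n^2$ | $n^2$ |
| $\widetilde W^{\rm N}$, $k=1$ | $n$ | $n^{6/5}$ | $n^2$ |
| $\widetilde W^{\rm N}$, $k=2$ | $n$ | $n^{4/3}(\log n)^{-1/3}$ | $n^2$ |
| $\widetilde W^{\rm N}$, $k\ge3$ | $n$ | $n^{4/3}$ | $n^2$ |

Just below $q_c$, an agent has fewer than one working link per round on average, yet acceleration persists. On an arbitrary graph, every $q<2/3$ is tolerated, even if the failures within a round are dependent. We also carry these bounds over to problem (1).

The closest earlier result is due to Gupta et al. (2024). They prove that Nesterov's method accelerates on strongly convex functions under multiplicative noise of relative variance below $1$. After a change of variables, this covers $q<1/2$ on arbitrary graphs. For gossip we raise the admissible variance to $2$, show that $2$ is optimal, and determine the rate at the threshold.

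Kidambi et al. (2018) and Liu and Belkin (2020) give regression problems on which classical momentum fails to accelerate. Our second-moment method is related to the Volterra equations of Paquette and Paquette (2021) and the variance formulas of Mohammadi et al. (2019).

Acceleration is impossible on adversarially changing networks (Kovalev et al., 2021), but possible under some restrictions on the changes (Metelev et al., 2023; Dvinskikh et al., 2026). Randomized gossip can be accelerated by protocols with more parameters (Loizou et al., 2019; Even et al., 2021). Our lower bounds therefore concern the matrices in (2), not all protocols.

## 2 Notation and Assumptions

The rows of $\mathbf x\in\mathbb R^{m\times d}$ are the local variables $\mathbf x^{(i)}$, and $\bar x$ is their mean. The matrices $\nabla F(\mathbf x)$ and $\nabla F(\mathbf x,\xi)$ stack the exact and sampled local gradients. We write $\mathbf\Pi=I-\mathbf 1\mathbf 1^\top/m$ and $\mathbf x_\#=[\mathbf x;\mathbf x]$. The norm is the Frobenius norm, $A^+$ is the pseudoinverse, and $x^*$ minimizes $f$.

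**Assumption 1.** Samples are independent across agents and rounds. The sampled gradients are unbiased, and $\mathbb E\|\nabla F(\mathbf x,\xi)-\nabla F(\mathbf x)\|^2\le m\bar\sigma^2$ for all $\mathbf x$.

**Assumption 2.** Every $f_i$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 3.** Round $t$ uses $W_t=I-hA_t$ with $h>0$. The $A_t$ are i.i.d. bounded weighted graph Laplacians, independent of the samples. Their mean $A$ has eigenvalues $0=a_1<a_2\le\dots\le a_m=1$. We put $\theta=a_2$.

The *relative variance* of the network is the least $\nu\ge0$ such that

$$\mathbb E[(A_t-A)A^+(A_t-A)]\preceq\nu A.\tag{3}$$

Our main example is *link failure* on a connected graph $\mathcal G$ with edge set $E$. Let $b_e$ be the signed incidence vector of edge $e$, multiplied by the square root of its weight. Then

$$A=\sum_{e\in E}b_eb_e^\top,\qquad A_t=\frac1{1-q}\sum_{e\in E}\chi_{e,t}\,b_eb_e^\top,\qquad \omega:=\frac q{1-q},\tag{4}$$

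where $\chi_{e,t}\in\{0,1\}$ vanishes with probability $q<1$. We call the failures *independent* if the $\chi_{e,t}$ are also independent across edges.

For $h\le1-q$, each $W_t$ is doubly stochastic and positive semidefinite. In particular, take a positive semidefinite mixing matrix $W$ and move the weight of each failed link to the diagonal. This gives (4) with $h=(1-q)\|I-W\|_2$ and $h\theta=(1-q)(1-\lambda_2(W))$.

**Lemma 1.** *In model (4), $\nu\le\omega$. Suppose further that failures are independent and that $\mathcal G$ is $D$-regular and edge-transitive with equal weights. Then, for every function $\varphi$,*

$$\mathbb E[(A_t-A)\varphi(A)A^+(A_t-A)]=\Big(\frac{2\omega}{Dm}\sum_{k\ge2}\varphi(a_k)\Big)A.\tag{5}$$

*In particular, $\nu\le2\omega/D$.*

All lemmas are proved in the appendix.

## 3 Loopless Acceleration over Random Networks

### 3.1 Algorithm Description

Let $\widetilde W_t$ be $\widetilde W^{\rm N}$ with $W_t$ in place of $W$. Let $\mathbf x_t$ and $\mathbf s_t$ be the upper blocks of $\widetilde{\mathbf x}_t$ and $\widetilde{\mathbf s}_t$.

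> **Algorithm 1.** Let $\mathbf G_0$ be a sampled gradient at $\mathbf 1x_0$. Set $\widetilde{\mathbf x}_0=(\mathbf 1x_0)_\#$ and $\widetilde{\mathbf s}_0=(\mathbf G_0)_\#$. For $t=0,1,\dots$, compute
> $$\begin{aligned}\mathbf d_t&=\nabla F(\mathbf x_t,\xi_t)-\mathbf G_t,&\widetilde{\mathbf x}_{t+1}&=\widetilde W_t\big(\widetilde{\mathbf x}_t-\eta\,\widetilde{\mathbf s}_t-\eta\iota(\mathbf d_t)_\#\big),\\ \mathbf G_{t+1}&=\mathbf G_t+\zeta_t\mathbf d_t,&\widetilde{\mathbf s}_{t+1}&=\widetilde W_t\widetilde{\mathbf s}_t+\zeta_t(\mathbf d_t)_\#.\end{aligned}\tag{6}$$
> *Option I:* $\iota=1$, and each $\zeta_t$ is a fresh Bernoulli$(p)$ coin.
>
> *Option II:* $\iota=0$ and $\zeta_t=p$.

Option I is `ASS_DSGT`, with $\mathbf G_t$ the stored snapshot gradient. Option II replaces the snapshot by a moving average. This is the momentum-tracking idea of Huang et al. (2024), used here with $\widetilde W^{\rm N}$.

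### 3.2 Convergence Analysis

We first study gossip without gradients. Put $\gamma=1-\beta\in[0,1)$. Both matrices in (2) generate a recursion

$$\mathbf x_{t+1}=(1+\gamma)\mathbf x_t-\gamma\mathbf x_{t-1}-hA_t\mathbf y_t,\qquad \mathbf x_{-1}=\mathbf x_0.\tag{7}$$

Here $\mathbf y_t=(1+\gamma)\mathbf x_t-\gamma\mathbf x_{t-1}$ in case N, and $\mathbf y_t=(1+\gamma)\mathbf x_t$ in case C.

Replace $hA_t$ by a scalar $\delta$. Let $(P_t,Q_t)$ be the resulting pair $(x_t,y_t)$ when $x_{-1}=x_0=1$, and let $(U_t,V_t)$ be the pair when $x_{-1}=0$, $x_0=1$. These are polynomials in $\delta$. With $B=hA$ and the martingale differences $\mathbf e_k=-h(A_k-A)\mathbf y_k$, linearity gives

$$\mathbf x_t=P_t(B)\mathbf x_0+\sum_{k<t}U_{t-1-k}(B)\mathbf e_k,\qquad \mathbf y_t=Q_t(B)\mathbf x_0+\sum_{k<t}V_{t-1-k}(B)\mathbf e_k.\tag{8}$$

Let $N(z)=z(1+\gamma-\gamma z)$ in case N and $N(z)=(1+\gamma)z$ in case C. Then

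$$\sum_{t\ge0}V_tz^{t+1}=\frac{N(z)}{\Delta(z)},\qquad \Delta(z)=(1-z)(1-\gamma z)+\delta N(z)=:(1-z_1z)(1-z_2z).\tag{9}$$

The product $z_1z_2$ equals $\gamma(1-\delta)$ in case N and $\gamma$ in case C. If $r>0$ and $r\max_i|z_i|<1$, Lemma 9 in Appendix A gives

$$\phi_r(\delta):=\delta^2\sum_{t\ge0}r^{2t+2}V_t^2=\frac{\delta^2}{2(1-r^2z_1z_2)}\left[\frac{N(r)^2}{\Delta(r)}+\frac{N(-r)^2}{\Delta(-r)}\right].\tag{10}$$

This function measures how strongly a mode returns the noise injected into it. As $\gamma\to1$, $\phi_1(\delta)$ diverges in case C. In case N it tends to $(2+3\delta)/(4-3\delta)$, which is close to $1/2$ for small $\delta$. This limit is the origin of the threshold $\nu=2$.

**Lemma 2.** *In case N, let $0<\beta^2\le\delta\le1$ and $r=1+\beta/8$. Then*

$$\phi_r(\delta)\le\frac{1+10\delta}2\cdot\frac{\delta}{\delta+(1-\delta)\beta/3}.\tag{11}$$

*Moreover, $\delta\sum_tr^{2t}Q_t^2$, $\ \sup_t r^{2t}P_t^2$ and $\sup_t\delta r^{2t}U_t^2$ are all at most $3$.*

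**Lemma 3.** *In case N, let $h\le1$, $0<\beta^2\le h\theta$ and $r=1+\beta/8$. Suppose that for some $g\in[0,1)$,*

$$\mathbb E[(A_t-A)\phi_r(hA)A^+(A_t-A)]\preceq gA.\tag{12}$$

*Then $\mathbb E\|\mathbf\Pi\mathbf x_t\|^2\le\big(3+\frac{12\nu}{1-g}\big)r^{-2t}\|\mathbf\Pi\mathbf x_0\|^2$.*

**Theorem 1.** *Let Assumption 3 hold with $h\le1$ and $\nu(1+10h)<2$. Set $\gamma=1-\sqrt{h\theta}$. Then recursion (7) in case N satisfies*

$$\mathbb E\|\mathbf\Pi\mathbf x_t\|^2\le\alpha e^{-2\tilde\theta t}\|\mathbf\Pi\mathbf x_0\|^2,\qquad\tilde\theta=\frac{\sqrt{h\theta}}9,\qquad\alpha=\frac{54}{2-\nu(1+10h)}.\tag{13}$$

*Proof.* By (3) and (11), condition (12) holds with $g=\nu(1+10h)/2$. Apply Lemma 3, using $\nu<2$ and $\log(1+\beta/8)\ge\beta/9$. ∎

By Lemma 1, every $q<2/3$ is admissible with a constant $h$ that depends only on $q$. If $q\le1/6$, then every $h\le1-q$ is admissible, since $\omega+10q<2$. In that range the weights of a positive semidefinite $W$ need no change.

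We return to Algorithm 1, under Assumptions 1–3 and the conditions of Theorem 1. The constants $c,C>0$ below depend only on $\alpha$. Define $\hat x_t=\bar x_t$ in Option I and $\hat x_t=\bar x_t-(\eta/p)\bar G_t$ in Option II. Put $w=(1-\mu\eta/2)^{-1}$ and $S=\sum_{t<T}w^t$, and let

$$\mathcal E=\sum_{t<T}w^t\,\mathbb E[f(\hat x_t)-f(x^*)],\qquad\mathcal X=\frac1m\sum_{t<T}w^t\,\mathbb E\|\mathbf x_t-\mathbf 1\hat x_t\|^2,$$

$$Z=\frac1m\mathbb E\big[\|\mathbf\Pi\mathbf G_0\|^2+\|\mathbf G_0-\nabla F(\mathbf 1x^*)\|^2\big].$$

**Lemma 4.** *If $\eta\le1/(4L)$, then*

$$\mathcal E\le\eta^{-1}\mathbb E\|\hat x_0-x^*\|^2+3L\mathcal X+S\eta\bar\sigma^2/m.\tag{14}$$

**Lemma 5.** *Let $p=\tilde\theta$ in Option I and $p\le\tilde\theta$ in Option II. If $\mu\eta\le p/2$, then*

$$\mathcal X\le\frac{C\eta^2}{p^2}\Big(\frac Zp+L^2\mathcal X+L\mathcal E+\upsilon S\bar\sigma^2\Big),\tag{15}$$

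*where $\upsilon=1$ in Option I and $\upsilon=p/m+p^4/\tilde\theta^3$ in Option II.*

**Theorem 2.** *Let Assumptions 1–3 and the conditions of Theorem 1 hold, and let $\eta\le c\tilde\theta/L$. Take $p=\tilde\theta$ in Option I and $p=L\eta/c$ in Option II. With $R=\|x_0-x^*\|^2+Z/L^2$,*

$$\frac1{mS}\sum_{t<T}\sum_{i=1}^m w^t\,\mathbb E[f(\mathbf x_t^{(i)})-f(x^*)]\le C\Big(\frac R\eta e^{-\mu\eta T/2}+\frac{\eta\bar\sigma^2}m+\mathcal N\Big),\tag{16}$$

*where $\mathcal N=L\eta^2\bar\sigma^2/\tilde\theta^2$ in Option I and $\mathcal N=L^3\eta^4\bar\sigma^2/\tilde\theta^3$ in Option II.*

*Proof.* In both options $L\eta/p\le c$. For small $c$, (15) therefore yields

$$L\mathcal X\le\frac{\mathcal E}6+\frac{CL\eta^2}{p^2}\Big(\frac Zp+\upsilon S\bar\sigma^2\Big).$$

Insert this in (14). Since $L\eta^2/p^3\le1/(L^2\eta)$ and $\mathbb E\|\hat x_0-x^*\|^2\le2R$, we obtain

$$2\mathcal E+L\mathcal X\le C\Big(\frac R\eta+\frac{S\eta\bar\sigma^2}m+\frac{L\eta^2}{p^2}\upsilon S\bar\sigma^2\Big).$$

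Smoothness gives $f(y)-f(x^*)\le2(f(x)-f(x^*))+L\|y-x\|^2$. Hence the left side of (16) is at most $(2\mathcal E+L\mathcal X)/S$. Now use $S\ge w^{T-1}\ge e^{\mu\eta T/2}/2$ and substitute $p$ and $\upsilon$. ∎

**Corollary 3.** *In model (4), fix $q<2/3$. Alternatively, fix $D$ and $q<D/(D+1)$ in the edge-transitive setting of Lemma 1. Algorithm 1 reaches accuracy $\varepsilon$ within the following numbers of iterations:*

$$\text{Option I:}\qquad\tilde{\mathcal O}\Big(\frac{\bar\sigma^2}{m\mu\varepsilon}+\frac{\sqrt L\,\bar\sigma}{\mu\sqrt{\theta\varepsilon}}+\frac L{\mu\sqrt\theta}\Big),\tag{17}$$

$$\text{Option II:}\qquad\tilde{\mathcal O}\Big(\frac{\bar\sigma^2}{m\mu\varepsilon}+\frac{L^{3/4}\bar\sigma^{1/2}}{\mu\,\theta^{3/8}\varepsilon^{1/4}}+\frac L{\mu\sqrt\theta}\Big).\tag{18}$$

*Proof.* By Lemma 1, $\nu$ is at most a fixed number below $2$. A constant $h\le1-q$ then gives $\alpha=\mathcal O(1)$ and $\tilde\theta\asymp\sqrt\theta$. Choose the largest admissible $\eta$ for which each of the last two terms of (16) contributes at most $\varepsilon/3$. Then $T=\tilde{\mathcal O}(1/(\mu\eta))$ suffices. ∎

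**Remark 1.** Up to logarithms, (17) recovers on failing networks the static guarantee of Ye and Chang. It improves the network terms of `SS_DSGT` by a factor $\theta^{-1/2}$. In (18), the first term dominates after $\tilde{\mathcal O}\big(\frac L\mu m^{1/3}\theta^{-1/2}\big)$ iterations. For strongly convex problems this improves the dependence on $m$ in Huang et al. (2024), even at $q=0$; their result allows more general objectives and noise. Methods with inner loops and mini-batches have better bounds on static networks (Sun and Yuan, 2026).

## 4 The Sharp Failure Threshold

In this section failures are independent and all edge weights are equal. The graph has maximum degree $D$ and average degree $\bar D=2|E|/m$. Thus $A$ is the unweighted Laplacian divided by its largest eigenvalue, which is at most $2D$. In particular, $\operatorname{tr}A\ge|E|/D$.

### 4.1 Necessary Conditions for Stability

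Start (7) at $\mathbf x_0=\mathbf\Pi$ and let

$$\varrho=\limsup_{t\to\infty}\big(\mathbb E\|\mathbf x_t\|^2\big)^{1/(2t)}.$$

This is the worst mean-square rate over initial vectors of mean zero. The *relaxation time* is $1/(1-\varrho)$ if $\varrho<1$, and is infinite otherwise. Let $\tau_{\rm N}$ and $\tau_{\rm C}$ be its infima over all $h>0$ and $\gamma\in[0,1)$ in the two cases. Define

$$s=\frac\beta h,\qquad J(s)=\frac1m\sum_{k=1}^m\frac s{a_k+s}.$$

The first lemma shows that fast convergence needs a small $s$. The second shows how the failures restrict that choice.

**Lemma 6.** *In both cases, $\max_i|z_i|\le\varrho$ at every $\delta=ha_k$ with $k\ge2$. If $\varrho<1$, then $h<2$ and*

$$1-\varrho\le\min\{2\sqrt\theta,\ h(s+\theta),\ 4\theta/s\}.\tag{19}$$

**Lemma 7.** *In both cases, if $r>0$ and $r\varrho<1$, then*

$$\omega\sum_{k\ge2}\phi_r(ha_k)\le|E|.\tag{20}$$

**Lemma 8.** *For every integer $1\le\ell\le m$, we have $J(s)\le\max\{2/\ell,\ 4D\ell s\}$.*

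### 4.2 The Phase Transition

**Theorem 4.** *On every connected graph the following hold.*

*(a) Both $\tau_{\rm C}$ and $\tau_{\rm N}$ are at most $2/((1-q)\theta)$.*

*(b) $\tau_{\rm C}\ge\omega/(8D\theta)$.*

*(c) Suppose $q>\bar D/(\bar D+1)$, and put $\psi=1-\bar D/\omega>0$. If $m\ge4/\psi$, then $\tau_{\rm N}\ge\psi^2/(64D\theta)$.*

*Proof.* (a) Take $\gamma=0$ and $h=1-q$. Then $0\preceq W_t\preceq I$, so $\mathbb EW_t^2\preceq I-hA$ and $\varrho^2\le1-h\theta$.

For (b) and (c), consider any tuning with $\varrho<1$. By Lemma 6, formula (10) applies at $r=1$.

(b) The first term of (10) gives $\phi_1(\delta)\ge\delta/(2\beta)$. Hence (20) implies $\omega\operatorname{tr}A\le2s|E|$, so $s\ge\omega/(2D)$. Apply (19).

(c) Here $1-z_1z_2\le\beta+\delta$, $N(1)=1$ and $\Delta(1)=\delta$. Also

$$\frac{N(-1)^2}{\Delta(-1)}\ge\frac{(1+2\gamma)^2}{2(1+\gamma)}\ge\frac12 .$$

Thus $\phi_1(\delta)\ge\frac{\delta(1+\delta/2)}{2(\beta+\delta)}$, and (20) gives

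$$\frac\omega{\bar D}\Big(1-J(s)+\frac h{2m}\sum_k\frac{a_k^2}{a_k+s}\Big)\le1.\tag{21}$$

This inequality holds for every $q$. In the present case it forces $J(s)\ge\psi$. Lemma 8 with $\ell=\lceil3/\psi\rceil\le4/\psi$ gives $s\ge\psi^2/(16D)$. Apply (19). ∎

On edge-transitive graphs we can determine $\tau_{\rm N}$ on the whole remaining range, up to absolute constants.

**Theorem 5.** *Let $\mathcal G$ be $D$-regular and edge-transitive, and let $q\le D/(D+1)$. Put $\psi=1-\omega/D\in[0,1]$, and let $s_*>0$ be the unique solution of*

$$s_*^2\big(\psi+J(s_*)\big)=\theta.\tag{22}$$

*Then*

$$\frac1{144}\cdot\frac{s_*}\theta\le\tau_{\rm N}\le322\cdot\frac{s_*}\theta.$$

*Proof.* The function $J$ is increasing, $J\le1$ and $J(1)\ge1/2$. Therefore $\sqrt{\theta/2}\le s_*\le\sqrt2$, and so $\theta\le\sqrt2\,s_*$.

*Lower bound.* Consider a tuning with $\varrho<1$. If $s\ge s_*$, then (19) gives $1-\varrho\le4\theta/s_*$.

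Suppose $s<s_*$. The mean of the $a_k$ is at least $1/2$, and $a_k+s\le3$. Hence (21) implies

$$(1-\psi)\big(1-J(s_*)+h/24\big)\le1.$$

If $\psi\le1/2$, this gives $h\le48(\psi+J(s_*))=48\theta/s_*^2$. If $\psi>1/2$, the same bound follows from $h<2$. Since $s+\theta\le3s_*$, (19) yields $1-\varrho\le144\theta/s_*$.

*Upper bound.* Choose

$$h=\frac{\psi+J(s_*)}{40}\le\frac1{20},\qquad\beta=hs_*=\frac\theta{40s_*}.$$

Then $\beta^2=h\theta/40$, and $(1-\delta)/3\ge1/4$ for $\delta\le h$. By (5) and (11), condition (12) holds with

$$g=(1+10h)(1-\psi)\big(1-J(s_*/4)\big).$$

Since $J(s_*/4)\ge J(s_*)/4$, we have $g\le(1+10h)e^{-10h}<1$. Lemma 3 gives $\varrho\le(1+\beta/8)^{-1}$. Thus $\tau_{\rm N}\le1+320s_*/\theta\le322s_*/\theta$. ∎

**Corollary 6.** *Fix $D$ and $q\in(0,1)$, and let $m\to\infty$.*

*(a) On all graphs of maximum degree $D$, $\tau_{\rm C}\asymp\theta^{-1}$.*

*(b) $\tau_{\rm N}\asymp\theta^{-1/2}$ for $q<q_c$, and $\tau_{\rm N}\asymp\theta^{-1}$ for $q>q_c$. Here $q_c=2/3$ on trees of maximum degree $D$, and $q_c=D/(D+1)$ on $D$-regular edge-transitive graphs.*

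*(c) On $\mathbb Z_n^k$ at $q=q_c$, the order of $\tau_{\rm N}$ is $\theta^{-3/5}$ for $k=1$, $\ \theta^{-2/3}(\log\frac1\theta)^{-1/3}$ for $k=2$, and $\theta^{-2/3}$ for $k\ge3$.*

*Proof.* Part (a) and the case $q>q_c$ follow from Theorem 4, since trees have $\bar D<2$. The case $q<q_c$ follows from Lemma 1, Theorem 1 and (19).

For (c), the eigenvalues of $A$ are comparable to $|j|^2/n^2$, where $j\in\mathbb Z^k\cap(-n/2,n/2]^k$. For $n^{-2}\le s\le\sqrt2$, comparison with an integral gives

$$J(s)\asymp\int_0^1\frac{s\,u^{k-1}}{s+u^2}\,du\asymp\begin{cases}\sqrt s,&k=1,\\ s\log(1+1/s),&k=2,\\ s,&k\ge3.\end{cases}$$

For large $n$ this range contains $s_*$, because $s_*\ge\sqrt{\theta/2}$. Solve (22) with $\psi=0$ and apply Theorem 5. ∎

Above the threshold, the optimization method itself becomes unstable. Its prescribed tuning has $h$ fixed and $\beta,p\to0$ as $\theta\to0$, which is the regime of the next statement.

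**Corollary 7.** *Fix $D$, $h\in(0,1]$ and $\psi\in(0,1)$. There is $c_0>0$ with the following property. Suppose $\bar D\le(1-\psi)\omega$, $m\ge1/c_0$ and $\beta,p\le c_0$. Then there are quadratics with $L=\mu=1$ and exact gradients on which Option I has $\sup_t\mathbb E\|\mathbf\Pi\mathbf s_t\|^2=\infty$ for every step size.*

*Proof.* By Lemma 8, there is $s_0\in(0,1)$, depending only on $D$ and $\psi$, such that $J(s_0)\le\psi/4$ for large $m$. At least $(1-\psi/2)m$ eigenvalues then exceed $s_0$.

At $r=\gamma=1$, the right side of (10) equals $(2+3\delta)/(4-3\delta)>1/2$. By continuity and compactness, it stays at least $1/2$ on $[hs_0,1]$ when $r=1-c_0$, $\beta\le c_0$ and $c_0$ is small. If $r\varrho<1$, then (20) would give $\omega(1-\psi/2)\le\bar D$, a contradiction. Hence $\varrho\ge1/(1-c_0)$, and $(1-p)\varrho^2>1$.

Some column $u$ of $\mathbf\Pi$ attains the rate $\varrho$. Take $f_i(x)=x^2/2+u_ix$ and $x_0=0$. With probability $(1-p)^t$, independently of the network, no snapshot is taken before time $t$. On that event $\mathbf s_t$ follows (7) started from $u$. The claim follows. ∎

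## 5 Conclusion

`ASS_DSGT` does not need a static network. The block $-\gamma W$ in its augmented matrix lets it tolerate any failure probability below $2/3$ on every graph, whereas the usual Chebyshev matrix loses its acceleration on bounded-degree graphs at any fixed failure rate. On regular edge-transitive graphs we found the exact threshold and the optimal order of the relaxation time below, at and above it. These results concern mean-square convergence with constant parameters, under symmetric failures that are independent across rounds. Almost-sure rates and bursty failures are not covered.

## Appendix A. Useful Lemmas

The following identity for second-order filters is classical.

**Lemma 9.** *Let $|b|<1$ and $|a|<1+b$; equivalently, both roots of $z^2-az+b$ lie in the open unit disk. The sum of the squared Taylor coefficients of $(c_0+c_1z)/(1-az+bz^2)$ is*

$$\frac1{2(1-b)}\left[\frac{(c_0+c_1)^2}{1-a+b}+\frac{(c_0-c_1)^2}{1+a+b}\right].$$

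*Proof.* Let $u_t$ be the coefficients of $1/(1-az+bz^2)$, and put $S_0=\sum u_t^2$ and $S_1=\sum u_tu_{t+1}$. The recursion for $u_t$ gives

$$(1+b)S_1=aS_0,\qquad S_0=1+(a^2+b^2)S_0-2abS_1.$$

Solve these equations and substitute into the required sum, which is $(c_0^2+c_1^2)S_0+2c_0c_1S_1$. ∎

*Proof of Lemma 1.* Let $M=(A^+)^{1/2}A_t(A^+)^{1/2}$. Then $0\preceq M\preceq(1+\omega)\mathbf\Pi$ and $\mathbb EM=\mathbf\Pi$. Hence $\mathbb E(M-\mathbf\Pi)^2=\mathbb EM^2-\mathbf\Pi\preceq\omega\mathbf\Pi$, which gives $\nu\le\omega$.

For independent failures and symmetric $X$,

$$\mathbb E[(A_t-A)X(A_t-A)]=\omega\sum_e(b_e^\top Xb_e)\,b_eb_e^\top.$$

The matrix $X=\varphi(A)A^+$ commutes with graph automorphisms. By edge-transitivity, every $b_e^\top Xb_e$ equals $\operatorname{tr}(XA)/|E|$. Since $|E|=Dm/2$, this proves (5). ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 2

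Put $\lambda=1-\delta$, so that $\Delta(z)=1-\lambda N(z)$. Write $\Delta(rz)=1-az+bz^2$, where $b=r^2\gamma\lambda\ge0$. From $r=1+\beta/8$ we get

$$r^2\gamma\le1-2\beta/3,\qquad0\le1-\gamma r\le\beta,\qquad0<-N(-r)=r(1+\gamma)+\gamma r^2\le3.$$

Also $\epsilon:=N(r)-1=(r-1)(1-\gamma r)$ lies in $[0,\beta^2/8]$. Consequently,

$$\Delta(r)=\delta-\lambda\epsilon\in[7\delta/8,\delta],\qquad\Delta(-r)\in[1,4],\qquad1-b\ge\delta+2\lambda\beta/3.$$

In particular, Lemma 9 applies. Furthermore,

$$(1-b)\Delta(r)\ge\delta^2-\lambda\delta\epsilon+\tfrac7{12}\lambda\beta\delta\ge\delta(\delta+\lambda\beta/3).$$

The bracket in (10), multiplied by $\Delta(r)$, is at most $(1+\delta/8)^2+9\delta\le1+10\delta$. This proves (11).

The generating function of $Q_t$ is $(1-\gamma z)/\Delta(z)$. Lemma 9 therefore gives

$$\delta\sum_tr^{2t}Q_t^2\le\frac12\Big(\frac{8\beta^2}{7\delta}+4\Big)\le3.$$

Finally, both $v_t=r^tP_t$ and $v_t=r^tU_t$ satisfy $v_{t+1}=av_t-bv_{t-1}$. Define

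$$I_t=\Delta(-r)(v_t-v_{t-1})^2+\Delta(r)(v_t+v_{t-1})^2.$$

Expansion gives $I_{t+1}-I_t=-2(1-b)(v_{t+1}-v_{t-1})^2\le0$. Since $\Delta(-r)\ge\Delta(r)$, it follows that $v_t^2\le I_0/(2\Delta(r))$. For $U$ we have $I_0\le5$, and for $P$ we have $I_0\le\beta^2/16+4\Delta(r)$. The two remaining bounds follow. ∎

### B.2 Proof of Lemma 3

Since $\mathbf\Pi$ commutes with every $A_t$, we may assume $\mathbf x_0=\mathbf\Pi\mathbf x_0$. Let $Y_T=\sum_{t\le T}r^{2t}\mathbb E\langle\mathbf y_t,B\mathbf y_t\rangle$. Cross terms in (8) have mean zero. Lemma 2 and (12) thus give

$$Y_T\le3\|\mathbf x_0\|^2+\sum_{k\le T}r^{2k}\mathbb E\langle\mathbf e_k,\phi_r(B)B^+\mathbf e_k\rangle\le3\|\mathbf x_0\|^2+gY_T.$$

Hence $Y_T\le3\|\mathbf x_0\|^2/(1-g)$. In the same way, using (3),

$$r^{2t}\mathbb E\|\mathbf x_t\|^2\le3\|\mathbf x_0\|^2+3r^2\sum_{k<t}r^{2k}\mathbb E\langle\mathbf e_k,B^+\mathbf e_k\rangle\le3\|\mathbf x_0\|^2+3r^2\nu Y_t.$$

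The claim follows from $9r^2\le12$. ∎

### B.3 Proof of Lemma 4

This is the usual perturbed descent argument, as in Koloskova et al. (2021), applied to $\hat x_t$. If the two blocks of a matrix have the same row mean, $\widetilde W_t$ preserves that mean in both. By induction, $\bar s_t=\bar G_t$ and $\bar x_{t+1}=\bar x_t-\eta(\bar G_t+\iota\bar d_t)$. In both options this gives

$$\hat x_{t+1}=\hat x_t-\frac\eta m\mathbf 1^\top\nabla F(\mathbf x_t,\xi_t).$$

Put $\mathbf H_t=\nabla F(\mathbf x_t)-\nabla F(\mathbf 1x^*)$, $X_t=\|\mathbf x_t-\mathbf 1\hat x_t\|^2/m$ and $e_t=f(\hat x_t)-f(x^*)$. The mean exact gradient is $\bar H_t$. Smoothness and convexity give

$$\|\bar H_t\|^2\le\|\mathbf H_t\|^2/m\le2L^2X_t+4Le_t.\tag{23}$$

Expand each $f_i$ about $\mathbf x_t^{(i)}$, bounding it above at $\hat x_t$ and below at $x^*$. This yields

$$\langle\bar H_t,\hat x_t-x^*\rangle\ge e_t+\tfrac\mu4\|\hat x_t-x^*\|^2-LX_t.$$

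For $\eta\le1/(4L)$ we conclude that

$$\mathbb E\|\hat x_{t+1}-x^*\|^2\le w^{-1}\mathbb E\|\hat x_t-x^*\|^2-\eta\,\mathbb Ee_t+3\eta L\,\mathbb EX_t+\eta^2\bar\sigma^2/m.$$

Multiply by $w^t/\eta$ and sum over $t<T$. ∎

### B.4 Proof of Lemma 5

Write $\|\mathbf u\|_w^2=\frac1m\sum_{t<T}w^t\mathbb E\|\mathbf u_t\|^2$, and note that $w\le1+p/2\le e^{\tilde\theta}$. Let $\mathbf n_t=\nabla F(\mathbf x_t,\xi_t)-\nabla F(\mathbf x_t)$ and $\mathbf\Gamma_t=\mathbf G_t-\nabla F(\mathbf 1x^*)$. Then $\mathbf d_t=\mathbf H_t+\mathbf n_t-\mathbf\Gamma_t$.

Let $M_{t,k}\mathbf u$ be the upper block of $\widetilde W_{t-1}\cdots\widetilde W_k\mathbf u_\#$, with $M_{t,t}=I$. If $\mathbf u$ is independent of $A_k,A_{k+1},\dots$, Theorem 1 gives

$$\mathbb E\|M_{t,k}\mathbf\Pi\mathbf u\|^2\le\alpha e^{-2\tilde\theta(t-k)}\mathbb E\|\mathbf u\|^2.\tag{24}$$

Both updates in (6) use the same $\widetilde W_t$, so unrolling them gives

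$$-\frac{\mathbf\Pi\mathbf x_t}\eta=tM_{t,0}\mathbf\Pi\mathbf G_0+\iota\sum_{k<t}M_{t,k}\mathbf\Pi\mathbf d_k+\sum_{k<t}(t-1-k)M_{t,k+1}\mathbf\Pi\,\zeta_k\mathbf d_k.$$

Split $\zeta_k\mathbf d_k=\mathbf u_k+\mathbf v_k$ as follows:

- In Option I, $\mathbf u_k=p\mathbf d_k$ and $\mathbf v_k=(\zeta_k-p)\mathbf d_k$.
- In Option II, $\mathbf u_k=p(\mathbf H_k-\mathbf\Gamma_k)$ and $\mathbf v_k=p\mathbf n_k$.

The inputs with index $k$ are independent of $A_k,A_{k+1},\dots$, so (24) applies to each term. Conditionally on the entire network sequence, the $\mathbf v_k$ are martingale differences, so their contributions are orthogonal. For the other sums we use Minkowski's inequality and then Young's convolution inequality. Since $\sum_{j\ge0}j^ie^{-\tilde\theta j/2}\le C\tilde\theta^{-i-1}$ for $i=0,1,2$, we obtain

$$\|\mathbf\Pi\mathbf x\|_w^2\le C\eta^2\left(\frac Z{\tilde\theta^3}+\frac{\iota\|\mathbf d\|_w^2}{\tilde\theta^2}+\frac{\|\mathbf u\|_w^2}{\tilde\theta^4}+\frac{\|\mathbf v\|_w^2}{\tilde\theta^3}\right).\tag{25}$$

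*Option I.* Averaging over the coin gives

$$\mathbb E\|\mathbf\Gamma_{t+1}\|^2\le(1-p)\mathbb E\|\mathbf\Gamma_t\|^2+p\,\mathbb E\|\mathbf H_t\|^2+pm\bar\sigma^2.\tag{26}$$

Sum with weights $w^t$, using $w(1-p)\le1-p/2$. This bounds $\|\mathbf\Gamma\|_w^2$, and hence $\|\mathbf d\|_w^2$, by $C(Z/p+\|\mathbf H\|_w^2+S\bar\sigma^2)$. Moreover, $\|\mathbf u\|_w^2=p^2\|\mathbf d\|_w^2$, $\|\mathbf v\|_w^2\le p\|\mathbf d\|_w^2$ and $\mathcal X=\|\mathbf\Pi\mathbf x\|_w^2$. With $p=\tilde\theta$, (25) and (23) give (15).

*Option II.* Now $\mathbf\Gamma_{t+1}=(1-p)\mathbf\Gamma_t+p\mathbf H_t+p\mathbf n_t$. By convexity, (26) holds with last term $p^2m\bar\sigma^2$. For $\mathbf 1\bar\Gamma_t=\mathbf 1\bar G_t$ it holds with last term $p^2\bar\sigma^2$. Therefore

$$\|\mathbf\Gamma\|_w^2\le C\Big(\frac Zp+\|\mathbf H\|_w^2+pS\bar\sigma^2\Big),\qquad\|\mathbf 1\bar G\|_w^2\le C\Big(\frac Zp+\|\mathbf H\|_w^2+\frac{pS\bar\sigma^2}m\Big).$$

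We also have $\|\mathbf v\|_w^2\le p^2S\bar\sigma^2$ and $\mathcal X=\|\mathbf\Pi\mathbf x\|_w^2+(\eta/p)^2\|\mathbf 1\bar G\|_w^2$. Combining these with (25), $p\le\tilde\theta$ and (23) gives (15). ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 6

By (8), $\mathbb E\mathbf x_t=P_t(B)\mathbf\Pi$. Hence $\mathbb E\|\mathbf x_t\|^2\ge P_t(\delta)^2$ at each $\delta=ha_k$ with $k\ge2$. The characteristic roots of $P_t$ are $z_1$ and $z_2$, and neither equals $1$ because $\Delta(1)>0$. Since $P_{-1}=P_0=1$, the sequence is not geometric. Thus $\limsup|P_t|^{1/t}=\max_i|z_i|$, which proves the first claim.

Let $\varrho<1$. At $\delta=h$, the condition $\Delta(-1)>0$ gives $h<2$. At $\delta=h\theta$ we have

$$|1-z_1|\,|1-z_2|=\Delta(1)\le2h\theta,\qquad\beta\le1-z_1z_2\le\beta+h\theta.$$

Each factor $|1-z_i|$ is at least $1-\varrho$, so $(1-\varrho)^2\le4\theta$. Next, $1-\varrho\le1-z_1z_2\le h(s+\theta)$. Finally, $\beta\le|1-z_1z_2|\le|1-z_1|+|1-z_2|$, so one factor is at least $\beta/2$. Hence $(1-\varrho)\beta/2\le2h\theta$. ∎

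### C.2 Proof of Lemma 7

Let $Y_e=\sum_tr^{2t}\mathbb E\|b_e^\top\mathbf y_t\|^2$. This is finite because $r\varrho<1$, and positive because of the term $t=0$. In (8),

$$\mathbf e_k=-h\sum_{f\in E}\Big(\frac{\chi_{f,k}}{1-q}-1\Big)b_fb_f^\top\mathbf y_k.$$

The scalar factors are independent and centered, have variance $\omega$, and are independent of the past. Hence

$$Y_e\ge\sum_fK_{ef}Y_f,\qquad K_{ef}=\omega h^2\sum_{t\ge0}r^{2t+2}\big(b_e^\top V_t(B)b_f\big)^2.$$

The matrix $K$ is symmetric and nonnegative. Divide by $Y_e$, sum over $e$, and use $Y_e/Y_f+Y_f/Y_e\ge2$. This gives

$$|E|\ge\sum_{e,f}K_{ef}=\omega\sum_tr^{2t+2}\operatorname{tr}\big(B^2V_t(B)^2\big)=\omega\sum_{k\ge2}\phi_r(ha_k).\qquad∎$$

### C.3 Proof of Lemma 8

Fix a vertex $i$ and a vector $x\in\mathbb R^m$. At least $\ell$ vertices $j$, including $i$, lie at distance less than $\ell$ from $i$. For each of them, Cauchy–Schwarz along a shortest path gives $(x_i-x_j)^2\le2D\ell\,x^\top Ax$. Averaging $x_i^2\le2x_j^2+2(x_i-x_j)^2$ over $\ell$ such vertices yields

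$$x_i^2\le\frac2\ell\|x\|^2+4D\ell\,x^\top Ax\le\max\Big\{\frac2{\ell s},\,4D\ell\Big\}\,x^\top(A+sI)x.$$

Thus $[(A+sI)^{-1}]_{ii}$ is at most the displayed maximum. Multiply by $s$ and average over $i$. ∎
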